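# Sharp Stability of the SEINT Metric on Measured Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Lin et al. (2026) states that their transport distance SEINT is a metric on isometry classes of measured Banach spaces. It does not say how close two spaces must be when their distance is small. We answer this question with optimal rates. We first show that SEINT needs a normalization: with unrestricted references it is infinite on every non-isomorphic pair of bounded support, while with bounded references it obeys a Hölder lower bound. We then define a normalized distance $\mathcal S_p$. It is a finite metric on all metric measure spaces with finite $p$-th moment, and it induces the Gromov–Wasserstein (GW) topology. For supports of diameter at most one in arbitrary $d$-dimensional normed spaces, and $1\le p\le 2$, we prove $\mathcal{GW}_1\le C_d\,\mathcal S_p^{4/(d+4)}$. In Euclidean spaces the bound improves to $Cd^2\,\mathcal S_p\log(2/\mathcal S_p)$, and in Hilbert spaces of any dimension it is $C\mathcal S_p^{1/2}$. We obtain the corresponding rates for all finite $p$, and we show that each is optimal up to a constant factor for $d\ge2$.

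## 1 Introduction

Optimal transport compares distributions on a common space. Shapes and molecules, however, are given only up to a rigid motion, and they may lie in different spaces. A distance between such objects should vanish exactly on isometric pairs. Since data are inexact, it should also be stable: a small value should certify that the objects are nearly isometric. Following Lin et al. (2026), we divide earlier constructions into three strategies.

The *extrinsic* strategy optimizes over a coupling and an orthogonal map together, and is therefore tied to Euclidean geometry (Grave et al., 2019).

The *intrinsic* strategy compares distance kernels under a coupling. Measuring their difference in $L^p$ gives the GW distance (Mémoli, 2011; Sturm, 2023). Measuring it in the cut norm gives the cut distance of graph limit theory (Borgs et al., 2008; Janson, 2013). Elek (2012) and Bauer et al. (2024) discuss links between these theories, and Breitung et al. (2026) study transport versions of cut and operator-norm distances for graphs. In general the cut norm does not control the $L^1$ norm. Reverse inequalities are known for kernels with $N$ steps, with a factor $\sqrt{2N}$ (Janson, 2013), and for monotone kernels (Bollobás et al., 2011).

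The *representation-based* strategy compares invariant features. Xu & Wu (2026) use laws of sampled distance matrices, and Chung et al. (2026) obtain a pseudometric from aggregated distance profiles. SEINT (Lin et al., 2026) uses scalar features, obtained by convolving a polar transport discrepancy with the distance. Its metric theorem is qualitative. Moreover, its proof of separation (Appendix B.1, Parts 2 and 3 of that paper) cancels the mass of a single point, a step that requires the point to be an atom.

**Table 1:** Optimal bounds on $\mathcal{GW}_1$ in terms of $s=\mathcal S_p$, for $1\le p\le2$, $d\ge2$ and diameter at most one.

| Both spaces are | Optimal bound, up to constants |
|---|---|
| Euclidean, of dimension $\le d$ | $s\log(2/s)$ |
| Normed, of dimension $\le d$ | $s^{4/(d+4)}$ |
| Metric, with covering numbers $O(\delta^{-d})$ | $s^{2/(d+2)}$ |
| Hilbert, of any dimension | $s^{1/2}$ |
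| Banach, of any dimension | no uniform rate |

This paper makes three contributions.

1) **Quantitative Separation:** We prove lower bounds for the original SEINT, with no assumption on atoms or on ties between norms (Theorem 1).

2) **A Finite Metric with the GW Topology:** Normalized SEINT is a metric on general metric measure spaces. It needs no base point or centering (Theorem 2).

3) **Sharp Stability:** Our main result gives the rates in Table 1, extends them to all finite $p$, and proves them optimal (Theorems 3 and 4).

## 2 Proposed Method

### 2.1 Motivation and Brief Principle

A *metric measure space* $X=(X,d_X,\mu_X)$ is a complete separable metric space with a Borel probability measure. It is a *measured Banach space* if $X$ is a real Banach space with its norm metric. Two spaces are *isomorphic* if there is a measure-preserving isometry between the supports of their measures. This is the notion of isometry used in the proof of Lin et al. Diameters always refer to supports. Throughout, $1\le p<\infty$ and $r=\max(p,2)$, and $d$ denotes a dimension.

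Write $K_Xf(x)=\int d_X(x,x')f(x')\,d\mu_X(x')$. Given a coupling $\pi\in\Pi(\mu_X,\mu_Y)$, let $u=(x,y)$ and $v=(x',y')$, and set
$$k(u,v)=d_X(x,x')-d_Y(y,y'),\qquad (kf)(u)=\int k(u,v)f(v)\,d\pi(v).$$
We use the norms
$$\|k\|_q=\|k\|_{L^q(\pi\otimes\pi)},\qquad \|k\|_{\infty\to p}=\sup_{|f|\le1}\|kf\|_{L^p(\pi)},\qquad \|k\|_\square=\|k\|_{\infty\to1}.$$
Then $\mathcal{GW}_q(X,Y)=\inf_\pi\|k\|_q$.

GW sees each value of $k$, whereas distance-convolved features see only averages of $k$. Stability therefore depends on how much cancellation a difference of two distance functions can have.

### 2.2 Polar Transport Discrepancy and the Scale of the Reference

We recall the construction of Lin et al. for measured Banach spaces.

**Definition 1 (PTD, DcPTD and SEINT)** *Let a real reference variable $Z$ be coupled with $x\sim\mu_X$ optimally for the cost $|\|x\|-z|$. The polar transport discrepancy (PTD) is $\zeta_X(x)=\mathbb E\big[\,|\|x\|-Z|\ \big|\ x\big]$. Its distance convolution (DcPTD) is $K_X\zeta_X$. The SEINT distance is*
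$$\mathcal L_{\rm SEINT}(X,Y)=\inf_\pi\ \sup\ \|K_X\zeta_X-K_Y\zeta_Y\|_{L^p(\pi)}.$$
*The supremum runs over all reference laws, together with an optimal coupling to one of the two spaces. An optimal coupling to the other space is chosen by a selection rule. We write $\mathcal L^{[T]}$ when the references are restricted to $[0,T]$.*

Lin et al. use the rule in their equation (6). The next theorem holds for every rule.

**Theorem 1 (Quantitative Separation)** *Let $X,Y$ be measured Banach spaces whose measures are supported in the closed unit balls.*

1) ***Scale:*** *If $X$ and $Y$ are not isomorphic, there is $c>0$ such that $\mathcal L^{[1+t]}(X,Y)\ge ct$ for all $t>0$. In particular, $\mathcal L_{\rm SEINT}(X,Y)=\infty$.*

2) ***Hölder Bound:*** *If $\dim X\le d$ and $Y$ is arbitrary, then*
$$\mathcal{GW}_1(X,Y)\le C_d\,\mathcal L^{[2]}(X,Y)^{1/(2d+2)}.$$

The proof is in Appendix B. Note that $\mathcal L^{[2]}\le4$. So bounded references already separate these spaces, and unbounded references erase all information about the size of the difference.

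### 2.3 Normalized SEINT Metric

Suppose the supports lie in the unit balls, and take $Z=1+tW$ with $0\le W\le1$. The cost is then $z-\|x\|$, so every coupling is optimal, and
$$\zeta_X(x)=1-\|x\|+t\,\mathbb E[W\mid x].\tag{1}$$
Hence $\zeta_X/t\to\mathbb E[W\mid x]$ as $t\to\infty$. We make two changes to Definition 1. We use this limit as the PTD, and we replace the selection rule by using the same variable $W$ on both sides.

**Definition 2 (Normalized SEINT)** *For metric measure spaces with finite $p$-th moments, set*
$$\mathcal S_p(X,Y)=\inf_\pi\ \sup_W\ \big\|K_X\mathbb E[W\mid x]-K_Y\mathbb E[W\mid y]\big\|_{L^p(\pi)},$$
*where $W\in[0,1]$ is jointly distributed with $(x,y)\sim\pi$.*

With $f=\mathbb E[W\mid x,y]$, the function inside the norm is $kf$. Thus $\mathcal S_p(X,Y)=\inf_\pi\mathcal S_p(\pi)$, where
$$\mathcal S_p(\pi)=\sup_{0\le f\le1}\|kf\|_{L^p(\pi)},\qquad \mathcal S_p(\pi)\le\|k\|_{\infty\to p}\le2\mathcal S_p(\pi).\tag{2}$$

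**Theorem 2 (Metric Property and Topology)** *On isomorphism classes of metric measure spaces with finite $p$-th moment, the following hold.*

1) ***Metric Property:*** *$\mathcal S_p$ is a finite metric, and $\mathcal S_p\le\mathcal{GW}_p$.*

2) ***Topology:*** *$\mathcal S_p(X,Y_n)\to0$ if and only if $\mathcal{GW}_p(X,Y_n)\to0$.*

The proof is in Appendix C. In particular, $\mathcal S_p$ is invariant under rigid motions of either argument.

**Remark 1** *By (2), $\mathcal S_1$ is within a factor two of the cut distance between the distance kernels. For bounded spaces, its qualitative separation property can therefore also be deduced from the uniqueness theory of graphons (Janson, 2013). Our main contribution is the quantitative comparison that follows.*

### 2.4 Sharp Stability

A metric has *negative type* if $d_X(x,x')=|\Psi(x)-\Psi(x')|^2$ for some map $\Psi$ into a Hilbert space. Hilbert spaces and the spaces $L^q$, $1\le q\le2$, have negative type (Schoenberg, 1938).

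**Theorem 3 (Stability)** *Let $X,Y$ have diameter at most one, and let $s=\mathcal S_p(X,Y)$ and $r=\max(p,2)$. Then*
$$\mathcal{GW}_1(X,Y)\le C\,\omega(s)$$
*in each of the following cases.*

1) ***Normed Spaces:*** *$X,Y$ are normed spaces of dimension at most $d$, with possibly different norms. Then $\omega(s)=s^{2r/(2r+d)}$ and $C=C(d)$.*

2) ***Euclidean Spaces:*** *$X,Y$ are Euclidean of dimension at most $d$. Then $\omega(s)=s\log(2/s)$ and $C=O(d^2)$.*

3) ***Negative Type:*** *$X,Y$ have negative type. Then $\omega(s)=s^{1/2}$ and $C=5$.*

4) ***Metric Spaces:*** *For a fixed $L\ge3$ and every $\delta\in(0,1]$, each support has a Borel partition into at most $(L/\delta)^d$ sets of diameter at most $\delta$. Then $\omega(s)=s^{r/(r+d)}$ and $C=C(d,L)$.*

The proof is in Appendix D. No smoothness of the norms and no regularity of the measures is assumed.

Case 1 combines two observations. First, convexity gives a partition into $O(\delta^{-d})$ cells on which the distance is affine up to a mean error $\delta^2$. Second, the partitions of $X$ and $Y$ can be used in different variables of $k$. This avoids their common refinement, which could have order $\delta^{-2d}$ cells.

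## 3 Extremal Examples

**Theorem 4 (Optimality)** *Fix $1\le p<\infty$ and an integer $d\ge2$. In each case of Theorem 3 there are $c>0$ and finitely supported pairs $(X_n,Y_n)$ in that class such that*
$$0<\mathcal S_p(X_n,Y_n)\to0,\qquad \mathcal{GW}_1(X_n,Y_n)\ge c\,\omega\big(\mathcal S_p(X_n,Y_n)\big).$$
*There are also pairs of measured Banach spaces of diameter at most one with $\mathcal S_p\to0$ and $\mathcal{GW}_1\ge1/32$.*

We outline the constructions here and verify them in Appendix E.

**Normed Spaces.** We perturb the Euclidean norm by an oscillation of frequency $n$ and amplitude of order $n^{-2}$, which preserves convexity. On a grid of mesh $1/n$, no coupling can hide this perturbation. Distance convolution, however, damps it by a factor $n^{-d/2}$ in $L^2$.

**Euclidean Spaces.** We construct two planar Cantor-type sets whose distortion is spread equally over many scales. GW adds the contributions of the scales. The signs are chosen so that $k$, after rescaling, is a uniformly bounded singular integral operator.

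**Other Classes.** We compare a regular simplex with a hypercube, and a grid metric with its perturbation by a Hadamard matrix.

## 4 Conclusion

After normalization, the metric theorem for SEINT has a quantitative form with optimal rates, and these rates distinguish Euclidean, normed and general metric geometry. Our results concern the variational distances defined above. We make no claim about the sampling algorithm of Lin et al., which also exchanges the infimum and the supremum. Nor do we claim that the exponent for arbitrary selection rules in Theorem 1 is optimal.

## A Additional Background

**GW Distance.** For spaces with finite $q$-th moment, $\mathcal{GW}_q(X,Y)=0$ if and only if $X$ and $Y$ are isomorphic (Sturm, 2023, Lemma 1.10).

**Banach Space Tools.** We use four classical facts; see Diestel et al. (1995).

- *John.* A normed space of dimension at most $d$ has a Euclidean norm with $|z|\le\|z\|\le\sqrt d\,|z|$.
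- *Auerbach, with Hahn–Banach.* A finite-dimensional subspace of $L^1$ of a finite measure has a basis $(e_l)$ with $\|e_l\|_1=1$, and there are functions $|f_l|\le1$ with $\int e_lf_{l'}=\delta_{ll'}$.
- *Khintchine.* For independent uniform signs, $\mathbb E|\sum\sigma_ic_i|\ge|c|_2/\sqrt3$ and $\|\sum\sigma_ic_i\|_{L^p}\le C_p|c|_2$.
- *Grothendieck.* For a bounded kernel $h$ and measurable maps $F,F'$ into the unit ball of a separable real Hilbert space, $|\iint h(u,v)\langle F(u),F'(v)\rangle|\le2\|h\|_\square$.

**Oscillatory Integrals.** Write $\mathrm e(t)=\exp(2\pi it)$. Let $b\in C_c^\infty(\mathbb R^d)$. Let $\Phi$ be real and smooth, with nonsingular Hessian, near $\operatorname{supp}b$. Then for all $n\ge1$ and $\xi\in\mathbb R^d$,
$$\Big|\int b(z)e^{\pm in\Phi(z)}\mathrm e(-\xi\cdot z)\,dz\Big|\le Cn^{-d/2}(1+|\xi|/n)^{-d-1}.\tag{3}$$
The uniform bound $Cn^{-d/2}$ is Theorem 1 of Stein (1993, Chapter VIII, §3), applied to the graph of $\Phi$. When $|\xi|/n$ exceeds a large constant, the phase has gradient of order $|\xi|$, and integration by parts gives $C|\xi|^{-d-1}$.

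**Local T(1) Theorem.** Give $\Omega=\{\pm1\}^{\mathbb N}$ the uniform measure and the metric $\rho(\alpha,\alpha')=2^{-j}$, where $j$ is the first index at which $\alpha,\alpha'$ differ. This is a space of homogeneous type whose balls are the cylinders. Let $\kappa$ be a bounded symmetric kernel vanishing near the diagonal. Suppose that
$$|\kappa|\le\frac A\rho,\qquad |\kappa(\alpha,\alpha')-\kappa(\tilde\alpha,\alpha')|\le\frac{A\rho(\alpha,\tilde\alpha)}{\rho(\alpha,\alpha')^2},\qquad \|\kappa1_I\|_\infty\le A\tag{4}$$
whenever $\rho(\alpha,\tilde\alpha)<\rho(\alpha,\alpha')$ and $I$ is a cylinder. Then $\kappa$ has operator norm at most $C(A,q)$ on $L^q$, for $1<q<\infty$. The case $q=2$ is the local T(b) theorem of Christ (1990) with $b_I=1_I$. The other cases follow from Calderón–Zygmund theory (Coifman & Weiss, 1971).

## B Proof of Theorem 1

We begin with a lemma in which small sets take the place of atoms.

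**Lemma 1 (Localization)** *Let $X,Y$ have finite first moments, and let $\pi$ be a coupling. Suppose that for each Borel set $A\subset X$ there is a function $g\ge0$ on $Y$ with*
$$\int g\,d\mu_Y=\mu_X(A),\qquad \|K_X1_A-K_Yg\|_{L^1(\pi)}\le\eta.$$
*Let $A_1,\dots,A_N$ be disjoint Borel sets of diameter at most $\delta$ and masses $m_i>0$. Then*
$$\iint_{x'\in\bigcup A_i}|k|\,d\pi\,d\pi\le2\delta+2\eta\sum_im_i^{-1}.$$

*Proof.* Fix $A=A_i$, its mass $m$, and the corresponding $g$. Put $a=K_X1_A/m$, $b=K_Yg/m$ and $e(u)=|a(x)-b(y)|$. Then $\int e\,d\pi\le\eta/m$.

Both $a$ and $b$ are averages of distance functions against probability measures. The triangle inequality therefore gives
$$|d_X(x,x')-a(x)|\le a(x'),\qquad |d_Y(y,y')-b(y)|\le b(y').$$
For $x'\in A$ we have $a(x')\le\delta$ and $b(y')\le\delta+e(v)$. Hence $|k(u,v)|\le2\delta+e(u)+e(v)$. The integral over $\{x'\in A\}$ is at most $2\delta m+\eta+\eta/m$. Summing over $i$ proves the claim. $\square$

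**Part 1: Two References.** Fix $\pi$ and $t>0$. Let $\ell(\pi)$ be the supremum in the definition of $\mathcal L^{[1+t]}$.

The reference $Z\equiv1$ gives $\zeta_X=1-\|x\|$ and $\zeta_Y=1-\|y\|$. By (1), the reference $Z=1+t1_A(x)$ is optimally coupled to $X$, and it gives $\zeta_X=1-\|x\|+t1_A$. Whatever coupling is selected on $Y$, we have $\zeta_Y=1-\|y\|+tg$, where $g=\mathbb P(Z=1+t\mid y)$ has integral $\mu_X(A)$.

Subtracting the two feature differences verifies the hypothesis of Lemma 1 with $\eta=2\ell(\pi)/t$. Since $|k|\le2$, taking the infimum over $\pi$ gives
$$\mathcal{GW}_1\le2\delta+2\Big(1-\sum_im_i\Big)+\frac{4\mathcal L^{[1+t]}}t\sum_im_i^{-1}.\tag{5}$$

**Part 2: Choice of Sets.** If the spaces are not isomorphic, take $\delta=\mathcal{GW}_1/8>0$. By separability, we can choose finitely many sets $A_i$ of total mass at least $1-\delta$. Then (5) gives statement 1.

For statement 2, put $\ell=\mathcal L^{[2]}$. The case $\ell=0$ follows from statement 1, and the case $\ell\ge1$ is trivial. Otherwise take $\delta=\ell^{1/(2d+2)}$. By the volume bound for nets, the unit ball of $X$ has a Borel partition into $N\le(5/\delta)^d$ sets of diameter at most $\delta$. Keep those of mass at least $\sqrt\ell$. Then (5) gives
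$$\mathcal{GW}_1\le2\delta+6N\sqrt\ell\le(2+6\cdot5^d)\,\delta.\qquad\square$$

## C Proof of Theorem 2

### C.1 Proof of Identity of Indiscernibles and Topology

Jensen's inequality gives $\mathcal S_p(\pi)\le\|k\|_p$. Hence $\mathcal S_p\le\mathcal{GW}_p<\infty$.

Conversely, suppose $\mathcal S_p(X,Y_n)\to0$. Choose couplings $\pi_n$, with kernels $k_n$, such that $\eta_n=\mathcal S_p(\pi_n)\to0$. Lemma 1 applies with $\eta=\eta_n$ and $g=\mathbb E_{\pi_n}[1_A(x)\mid y]$.

For $\delta>0$, fix sets $A_i$ as in that lemma, of total mass at least $1-\delta$. By Markov's inequality,
$$\limsup_n\ (\pi_n\otimes\pi_n)(|k_n|>t)\le\delta+2\delta/t.$$
Since $\delta$ is arbitrary, these probabilities tend to zero for each $t>0$.

Let $F=K_X1\in L^p(\mu_X)$. The triangle inequality gives $d_X(x,x')\le F(x)+F(x')$. The same inequality holds in $Y_n$, with $K_{Y_n}1=F-k_n1$ in place of $F$. Consequently,
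$$|k_n(u,v)|\le F(x)+F(x')+|k_n1|(u)+|k_n1|(v).$$
It follows that
$$\|k_n\|_p\le t+\big\|(F(x)+F(x'))1_{\{|k_n|>t\}}\big\|_p+2\eta_n.$$
The law of $F(x)+F(x')$ does not depend on $n$, so the middle term tends to zero. Letting $t\to0$ gives $\mathcal{GW}_p(X,Y_n)\to0$.

Applying this to a constant sequence shows that $\mathcal S_p$ vanishes exactly on isomorphic pairs.

### C.2 Proof of Symmetry and Triangle Inequality

Symmetry is clear. Given three spaces $X,Y,V$, glue couplings $\pi_{XY}$ and $\pi_{YV}$ to a law $\gamma$ on $X\times Y\times V$. Let $\pi_{XV}$ be its marginal. For $0\le f\le1$ on $X\times V$,
$$k_{XV}f=k_{XY}\,\mathbb E_\gamma[f\mid X,Y]+k_{YV}\,\mathbb E_\gamma[f\mid Y,V]\qquad\gamma\text{-a.e.}$$
Both conditional expectations lie in $[0,1]$. Minkowski's inequality gives $\mathcal S_p(\pi_{XV})\le\mathcal S_p(\pi_{XY})+\mathcal S_p(\pi_{YV})$. Taking infima completes the proof. $\square$

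## D Proof of Theorem 3

We restrict all functions to the supports. Then $|k|\le1$, so $s\le1$. By Theorem 2 we may assume $s>0$.

### D.1 Normed Spaces and Metric Spaces

An *$(N,m,\varepsilon)$-approximation* of $X$ consists of:

- a Borel partition of the support into at most $N$ cells $A_i$;
- subspaces $V_i\subset L^1(A_i,\mu_X)$ of dimension at most $m$;
- a measurable kernel $a_X$ with $a_X(\cdot,x')|_{A_i}\in V_i$ for all $i$ and $x'$, and with $\|d_X-a_X\|_{L^1(\mu_X\otimes\mu_X)}\le\varepsilon$.

The next lemma uses the Boolean sum of two projections, an idea from bivariate interpolation (Gordon, 1971). Random signs enter as in the step-kernel inequality of Janson (2013).

**Lemma 2 (Two Projections)** *If $X$ and $Y$ both have $(N,m,\varepsilon)$-approximations, then for an absolute constant $C$,*
$$\mathcal{GW}_1(X,Y)\le Cm^2\big(\varepsilon+N^{1/r}\mathcal S_p(X,Y)\big).$$

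*Proof.* Fix $\pi$. Choose an Auerbach system $(e_{il},f_{il})_{l\le m}$ for each $V_i$, padding with zeros if necessary. Extend these functions by zero outside $A_i$, and regard them as functions of $u=(x,y)$. Define
$$Ph=\sum_{i,l}e_{il}\int hf_{il}\,d\pi.$$
Since $\sum_{i,l}|f_{il}|\le m$, the operator $P$ has norm at most $m$ on $L^1(\pi)$. It fixes each function $a_X(\cdot,x')$. Construct $Q$ from $Y$ in the same way.

On kernels, let $P$ act in the variable $u$, and let $Q$ act in the variable $v$. The two operators then commute. Also,
$$\|(I-P)d_X\|_1\le(m+1)\varepsilon,\qquad\|(I-Q)d_Y\|_1\le(m+1)\varepsilon,$$
where the second bound uses the symmetry of $d_Y$. Expanding, and using $k=d_X-d_Y$, gives the identity
$$k=Pk+(I-P)Qk+(I-Q)(I-P)d_X-(I-P)(I-Q)d_Y.$$
Therefore
$$\|k\|_1\le\|Pk\|_1+(m+1)\|Qk\|_1+2(m+1)^2\varepsilon.\tag{6}$$

Since $k$ is symmetric, $\|Pk\|_1\le\sum_{i,l}\|kf_{il}\|_{L^1}$. Fix $l$ and write $f_i=f_{il}$. We bound $\sum_i\|kf_i\|_{L^1}$ in two ways.

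First, the $f_i$ have disjoint supports, so $|\sum_i\sigma_if_i|\le1$ for all signs. The Cauchy–Schwarz and Khintchine inequalities give
$$\sum_i\|kf_i\|_{L^1}\le\sqrt{3N}\ \mathbb E\Big\|k\sum_i\sigma_if_i\Big\|_{L^1}\le\sqrt{3N}\,\|k\|_{\infty\to p}.$$

Second, put $h_i=\operatorname{sign}(kf_i)$. Symmetry and Hölder's inequality give
$$\sum_i\|kf_i\|_{L^1}=\sum_i\int f_i\,(kh_i)\,d\pi\le\sum_i\mu_X(A_i)^{1-1/p}\|k\|_{\infty\to p}\le N^{1/p}\|k\|_{\infty\to p}.$$

Hence $\|Pk\|_1\le\sqrt3\,mN^{1/r}\|k\|_{\infty\to p}$, and the same bound holds for $Qk$. Insert these bounds in (6), apply (2), and take the infimum over $\pi$. $\square$

The partition in the next lemma adapts Dudley's (1974) approximation of convex bodies, using Minty's (1962) parametrization of a monotone graph. The error of a supporting hyperplane has a fixed sign. For this reason, a partition adapted to the average of the distance functions controls their mean absolute error.

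**Lemma 3 (Second-Order Approximation)** *Let $X$ be normed, of dimension at most $d$ and diameter at most one. For each $\delta\in(0,1]$, it has a $(C_d\delta^{-d},\,d+1,\,\delta^2)$-approximation.*

*Proof.* Translate so that the support contains $0$, and use John's Euclidean norm. Let $g(z)$ be the subgradient of $\|\cdot\|$ at $z$ of least Euclidean length. This is a Borel map, and
$$\langle g(z),z\rangle=\|z\|,\qquad\langle g(z),w\rangle\le\|w\|,\qquad|g(z)|\le\sqrt d.$$

Put $G(x)=\int g(x-x')\,d\mu_X(x')$. The map $T(x)=x+G(x)$ sends the support into the Euclidean ball of radius $1+\sqrt d$. Partition this ball into at most $C_d\delta^{-d}$ Borel sets of Euclidean diameter at most $2\delta$. Take their preimages under $T$ as the cells.

In each nonempty cell choose a point $c$. For $x$ in that cell, define
$$a_X(x,x')=\langle g(c-x'),x-x'\rangle.$$
This is affine in $x$. Since $\langle g(x-x')-g(c-x'),c-x'\rangle\le0$, we have
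$$\begin{aligned}0\le\|x-x'\|-a_X(x,x')&=\langle g(x-x')-g(c-x'),x-x'\rangle\\&\le\langle g(x-x')-g(c-x'),x-c\rangle.\end{aligned}$$
Integrate in $x'$ and use $\langle a,b\rangle\le|a+b|^2/4$. This gives
$$\int|d_X-a_X|(x,x')\,d\mu_X(x')\le\langle G(x)-G(c),x-c\rangle\le\tfrac14|T(x)-T(c)|^2\le\delta^2.\qquad\square$$

**Case 1.** Lemmas 2 and 3 give $\mathcal{GW}_1\le C_d(\delta^2+\delta^{-d/r}s)$. Take $\delta=s^{r/(2r+d)}$.

**Case 4.** On a cell of diameter at most $\delta$, choose a point $c$ and put $a_X(x,x')=d_X(c,x')$. This is an $((L/\delta)^d,1,\delta)$-approximation, and $Y$ has one too. Lemma 2 gives $\mathcal{GW}_1\le C(\delta+\delta^{-d/r}s)$. Take $\delta=s^{r/(r+d)}$.

### D.2 Negative Type and Euclidean Spaces

For a Borel set $B\subset X\times Y$ and a kernel $h$, write $h_B=h1_{B\times B}$.

**Lemma 4 (Multiplication by the Distance)** *If $X$ has negative type and the projection of $B$ to $X$ has diameter at most $D$, then $\|k_Bd_X\|_\square\le6D\|k_B\|_\square$. Here $k_Bd_X$ is the pointwise product.*

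*Proof.* Translate $\Psi$ so that it vanishes at a point of the projection of $B$. Then $|\Psi|^2\le D$ on that projection. Expand
$$d_X(x,x')=|\Psi(x)|^2+|\Psi(x')|^2-2\langle\Psi(x),\Psi(x')\rangle.$$
Each of the first two terms contributes at most $D\|k_B\|_\square$. In the third term, absorb the test functions into $\Psi$ and apply Grothendieck's inequality. It contributes at most $4D\|k_B\|_\square$. $\square$

**Case 3.** Apply Lemma 4 to both spaces, with $B$ the product of the supports. We obtain
$$\|k\|_1^2\le\|k\|_2^2=\iint kd_X-\iint kd_Y\le12\|k\|_\square\le24\,\mathcal S_p(\pi).$$
Now take the infimum over $\pi$.

**Case 2.** Regard both spaces as $\mathbb R^d$ and fix $\pi$. Put
$$w=d_X+d_Y,\qquad q=kw=|x-x'|^2-|y-y'|^2.$$
For $\rho>0$, partition $\mathbb R^{2d}$ by a uniformly shifted grid of cubes of side $2\sqrt d\rho$. If $w(u,v)\le\rho$, then $\|u-v\|_{\ell^1}\le\sqrt d\rho$. So $u$ and $v$ share a cube with probability at least $1/2$.

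Both projections of a cube $B$ have diameter at most $2d\rho$. Lemma 4 therefore gives $\|q_B\|_\square\le24d\rho\|k_B\|_\square$.

Every function $q(\cdot,v)$ lies in the span of $1$, $|x|^2-|y|^2$ and the $2d$ coordinates. An Auerbach system for this space in $L^1(B,\pi)$ gives $q_B(u,v)=\sum_le_l(u)(q_Bf_l)(v)$. Hence $\|q_B\|_1\le(2d+2)\|q_B\|_\square$.

We also have $\sum_B\|k_B\|_\square\le\|k\|_\square$. Indeed, for $|f_B|,|g_B|\le1_B$ and independent signs,
$$\sum_B\langle g_B,kf_B\rangle=\mathbb E\Big\langle\sum_B\sigma_Bg_B,\ k\sum_B\sigma_Bf_B\Big\rangle\le\|k\|_\square.$$

Combining these estimates, with the expectation now taken over the shift,
$$\iint_{\rho/2<w\le\rho}|k|\le\frac2\rho\iint_{w\le\rho}|q|\le\frac4\rho\,\mathbb E\sum_B\|q_B\|_1\le96d(2d+2)\|k\|_\square.$$
Sum over $\rho=2^{1-j}$ for $0\le j<J$, and use $|k|\le w\le2$. Taking the infimum over $\pi$ gives $\mathcal{GW}_1\le Cd^2Js+2^{1-J}$. Take $J=\lceil\log_2(2/s)\rceil$. $\square$

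## E Proof of Theorem 4

In each example, $X$ and $Y$ are indexed by the same finite set with the uniform measure. The kernel $k$ refers to the identity coupling. We use two bounds.

Let $\Lambda_X$ be the set of distances in the support of $X$, including $0$. Under any coupling, $|d_X-d_Y|\ge\operatorname{dist}(d_Y,\Lambda_X)$. Hence
$$\mathcal{GW}_1\ge\iint\operatorname{dist}(d_Y,\Lambda_X)\,d\mu_Y\,d\mu_Y.\tag{7}$$
This is a form of the distance-distribution bound of Mémoli (2011). Next, Hölder's inequality gives
$$\mathcal S_p\le\|k\|_{L^2\to L^2}^{2/r}\,\|k\|_\infty^{1-2/r}.\tag{8}$$

In all the examples $\mathcal{GW}_1>0$, so $\mathcal S_p>0$ by Theorem 2. Each $\omega$ is increasing near zero, so upper bounds on $\mathcal S_p$ suffice.

### E.1 Normed Spaces

**Part 1: The Norm.** Write $z=(z',z_d)\in\mathbb R^{d-1}\times\mathbb R$, and let $\Phi(z)=|z'|^2/z_d^2$. This function is even and homogeneous of degree zero. A Schur complement calculation gives
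$$\det D^2\Phi=-2^d|z'|^2z_d^{-2d-2}.$$
Choose a nonzero smooth even function $\chi:\mathbb S^{d-1}\to[0,1]$ whose support avoids $\{z'=0\}\cup\{z_d=0\}$. Extend it homogeneously of degree zero.

Let $\Gamma=n^{-1}\mathbb Z^d\cap\{|z|\le1/4\}$, with $n$ large. Let $H$ be one of the two functions
$$|z|\chi(z)\cos(n\Phi(z)),\qquad|z|\chi(z)\sin(n\Phi(z)),$$
extended by zero at the origin and off the support of $\chi$. The mean of $|x-x'|\chi(x-x')$ over $\Gamma^2$ tends to a positive limit. Since $|\cos|+|\sin|\ge1$, we can choose $H$ so that the mean of $|H(x-x')|$ is at least $c_d>0$.

For a small constant $c_0=c_0(d)\in(0,1/2)$, define
$$\|z\|_n=|z|+c_0n^{-2}H(z).$$
The function $H$ is even and homogeneous of degree one. Thus $D^2H(z)z=0$ and $\|D^2H(z)\|\le C_dn^2/|z|$. On $z^\perp$, the Hessian of $|z|$ is $|z|^{-1}$ times the identity. So for small $c_0$ the Hessian of $\|\cdot\|_n$ is positive semidefinite away from $0$. The function is therefore convex on segments that avoid $0$, and on all segments by continuity. It is even, positively homogeneous and positive away from $0$, so it is a norm.

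Let $X$ and $Y$ carry the uniform measure on $\Gamma$, with norms $|\cdot|$ and $\|\cdot\|_n$ respectively. Both have diameter at most one.

**Part 2: The GW Distance.** The elements of $\Lambda_X$ lie in $[0,1/2]$, and their squares lie in $n^{-2}\mathbb Z$. Distinct elements therefore differ by at least $n^{-2}$. Since $|k|\le n^{-2}/4$, the element of $\Lambda_X$ nearest to $\|x-x'\|_n$ is $|x-x'|$. By (7),
$$\mathcal{GW}_1\ge\|k\|_1\ge cn^{-2}.$$

**Part 3: The Operator Norm.** Fix $\psi\in C_c^\infty(\mathbb R^d)$ equal to one on the unit ball. Put $G(z)=(\psi(z)-\psi(2z))H(z)$. By homogeneity,
$$\psi(z)H(z)=\sum_{j\ge0}2^{-j}G(2^jz).$$
The Fourier transform of $G$ satisfies the bound (3). Poisson summation gives, uniformly in $j\ge0$ and $\xi$,
$$\begin{aligned}\Big|n^{-d}\sum_{z\in n^{-1}\mathbb Z^d}G(2^jz)\,\mathrm e(-\xi\cdot z)\Big|&=\Big|2^{-jd}\sum_{m\in\mathbb Z^d}\widehat G\big(2^{-j}(\xi+nm)\big)\Big|\\&\le Cn^{-d/2}\,2^{-jd}\sum_{m\in\mathbb Z^d}\big(1+2^{-j}|m+\xi/n|\big)^{-d-1}\\&\le Cn^{-d/2}.\end{aligned}$$
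Sum over $j$ with the weights $2^{-j}$. By Plancherel's theorem, convolution with $n^{-d}\psi H$ has norm at most $Cn^{-d/2}$ on $\ell^2(n^{-1}\mathbb Z^d)$.

Since $|\Gamma|\asymp n^d$, restriction to $\Gamma$ gives $\|k\|_{L^2\to L^2}\le Cn^{-2-d/2}$. By (8), $\mathcal S_p\le Cn^{-2-d/r}$. Together with Part 2, this proves $\mathcal{GW}_1\ge c\,\mathcal S_p^{2r/(2r+d)}$.

### E.2 Euclidean Spaces

**Part 1: A Multiscale Kernel.** Let $\theta\le1/4$ be the reciprocal of an integer, to be fixed below, and let $J$ be large. On $\Omega=\{\pm1\}^{\mathbb N}$, define
$$t(\alpha)=\sum_{j\le J}(\theta^2/2)^j\alpha_j,\qquad a(\alpha)=\sum_{j\le J}\theta^j\alpha_j,\qquad b_m(\alpha)=\sum_{j\le m}\theta^j\sigma_j(\alpha)\alpha_j,$$
for $0\le m\le J$. The sign $\sigma_j$ will depend only on $\alpha_1,\dots,\alpha_{j-1}$.

Write $\Delta a=a(\alpha)-a(\alpha')$, and similarly for other functions. Set
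$$\kappa_m=\frac{\Delta a\,\Delta b_m}{|\Delta t|},$$
with value zero when $\Delta t=0$.

Let $j$ be the first index at which $\alpha,\alpha'$ differ. For fixed $\alpha$, each value of $j$ has probability $2^{-j}$. If $j>m$, then $\kappa_m=0$. If $j\le m$, then
$$\Delta a=2\alpha_j\theta^j(1+e_1),\quad\Delta b_m=2\sigma_j\alpha_j\theta^j(1+e_2),\quad|\Delta t|=2(\theta^2/2)^j(1+e_3),$$
where $|e_i|\le\theta/(1-\theta)\le1/3$. Terms of index at least $l>j$ contribute $O(\theta^{l-j})$ to each $e_i$. For $j\le m$ we thus have the following estimates, with absolute constants and for any choice of signs.

- (i) $\kappa_m=2^{j+1}\sigma_j(1+O(\theta))$, and $|\kappa_m|\ge2^{j+1}/3$.
- (ii) Changing the digits of $\alpha$ from position $l>j$ onward changes $\kappa_m$ by $O(2^j\theta^{l-j})$.
- (iii) For $m<m'\le J$, we have $\kappa_{m'}-\kappa_m=O(2^j\theta^{m+1-j})$.

**Part 2: Choice of Signs.** Let $R_m=\kappa_m1$, so that $R_0=0$. By (i) and (iii),
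$$R_m-R_{m-1}=2\sigma_m+O(\theta).$$
By (ii), $R_{m-1}$ oscillates by $O(\theta)$ on each cylinder of length $m-1$. Fix $\theta$ so that both of these errors are at most one.

On each cylinder of length $m-1$, choose $\sigma_m$ so that $\sigma_mR_{m-1}\le0$ at some point. Then $\sigma_mR_{m-1}\le1$ on the whole cylinder. If $|R_{m-1}|\le4$, it follows that $-3\le\sigma_mR_m\le4$. By induction, $|R_m|\le4$ for all $m\le J$.

Put $\kappa=\kappa_J$. By (i) and (ii), it satisfies the first two conditions of (4) with an absolute constant. For the third, let $I$ be a cylinder of length $m$.

- Outside $I$, (i) gives $\kappa1_I=O(1)$.
- On $I$, if $m\le J$, then (iii) gives $\kappa1_{I^c}=R_m+O(1)$. Hence $\kappa1_I=R_J-R_m+O(1)=O(1)$.
- On $I$, if $m>J$, then $\kappa1_I=0$.

The local T(1) theorem and (i) now give
$$\|\kappa\|_{\infty\to p}\le\|\kappa\|_{L^r\to L^r}\le C_p,\qquad\|\kappa\|_1\ge2J/3.\tag{9}$$

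**Part 3: Realization in the Plane.** All the functions above depend only on the first $J$ digits. Enumerate these $M=2^J$ words by $i=0,\dots,M-1$. Let $\tau=(\theta^2/2)^J\le M^{-5}$. Then $1/\tau$ is an integer, and $t$ takes distinct values in $\tau\mathbb Z$ on distinct words.

We separate the distances using a standard quadratic Sidon sequence. Put $h_i=i+2Mi^2$, so that $0\le h_i\le\tau^{-1}$. For $i\ne i'$, the difference $h_i-h_{i'}$ determines $(i,i')$: its residue modulo $2M$ gives $i-i'$, and its value then gives $i+i'$.

Let $\tilde t=t+\tau^4h$, so that $|\Delta\tilde t-\Delta t|\le\tau^3$. If two ordered pairs have the same $\Delta\tilde t$, they have the same $\Delta t$, and hence the same $\Delta h$. So on unordered pairs of distinct words, the values $|\Delta\tilde t|$ are distinct nonzero multiples of $\tau^4$.

Set $\varepsilon=\tau^5$. Let $X$ and $Y$ be uniform on the planar points
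$$\big(\tilde t,\ \varepsilon(a+b_J)\big)\qquad\text{and}\qquad\big(\tilde t,\ \varepsilon(a-b_J)\big),$$
respectively. Both sets have diameter less than one.

Both $d_X$ and $d_Y$ lie in $[|\Delta\tilde t|,|\Delta\tilde t|+2\varepsilon]$, and $4\varepsilon<\tau^4$. Hence the element of $\Lambda_X$ nearest to $d_Y$ is the corresponding $d_X$. Moreover, for distinct words we have $|\Delta t|\ge\tau$, and so
$$k=\frac{d_X^2-d_Y^2}{d_X+d_Y}=\frac{4\varepsilon^2\Delta a\,\Delta b_J}{2|\Delta t|+O(\tau^3)}=2\varepsilon^2\big(\kappa+O(\tau)\big).$$
For equal words, both $k$ and $\kappa$ vanish.

By (7) and (9), $\mathcal{GW}_1\ge c\varepsilon^2J$ and $\mathcal S_p\le C_p\varepsilon^2$. Since $\log(1/\varepsilon)$ is a constant multiple of $J$, we conclude that $\mathcal{GW}_1\ge c_p\,\mathcal S_p\log(2/\mathcal S_p)$.

### E.3 Negative Type

Let $Y$ be uniform on $\{\pm1\}^n/(2\sqrt n)$ in Euclidean space. Let $X$ be a regular simplex of side $1/\sqrt2$, indexed by the same words. With $\gamma=\langle\alpha,\alpha'\rangle/n$, we have
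$$d_Y=\sqrt{(1-\gamma)/2},\qquad k=\frac\gamma{2\sqrt2}+O(\gamma^2).$$
The second formula also holds on the diagonal, where $\gamma=1$.

For fixed $\alpha$, the mean of $\gamma^2$ is $1/n$. For $|f|\le1$, we have $(\gamma f)(\alpha)=n^{-1}\sum_i\hat f_i\alpha_i$, where $\hat f_i=\mathbb E[f(\alpha')\alpha_i']$ and $\sum_i\hat f_i^2\le1$. Khintchine's inequality gives $\mathcal S_p\le C_p/n$.

On the other hand, $\Lambda_X=\{0,1/\sqrt2\}$. So $\operatorname{dist}(d_Y,\Lambda_X)\ge c|\gamma|$ when $|\gamma|\le1/2$. By (7) and the central limit theorem,
$$\mathcal{GW}_1\ge cn^{-1/2}\ge c_p\,\mathcal S_p^{1/2}.$$

### E.4 Metric Spaces and Unrestricted Dimension

Let $n\ge2$ be a power of two, and put $N=n^d$. Let $(\sigma_{ij})$ be the symmetric Sylvester–Hadamard matrix of order $N$, indexed by $\{1,\dots,n\}^d$. For $i\ne j$, put
$$d_X(i,j)=\frac{\|i-j\|_\infty+1}{2n},\qquad d_Y(i,j)=d_X(i,j)+\frac{\sigma_{ij}}{8n}.$$
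For three distinct points, the triangle inequality for $d_X$ has slack at least $1/(2n)>3/(8n)$. So $d_Y$ is also a metric. Both metrics are at most $\min(1,\,2\|i-j\|_\infty/n)$. They therefore satisfy the hypothesis of Case 4 with $L=3$.

We have $\Lambda_X\subset(2n)^{-1}\mathbb Z$, and the matrix $\sigma$ has operator norm $\sqrt N$. Hence, by (7),
$$\mathcal{GW}_1\ge\frac{1-1/N}{8n},\qquad\text{while}\qquad\|k\|_{L^2\to L^2}\le\frac{\sqrt N+1}{8nN}.$$
By (8), $\mathcal S_p\le n^{-1-d/r}$. Letting $n\to\infty$ proves optimality in Case 4.

Finally, fix $n=2$ and let $d\to\infty$. Then $\mathcal{GW}_1\ge1/32$ and $\mathcal S_p\to0$. Every $N$-point metric space embeds isometrically in $\ell_\infty^N$, so these pairs can be realized as measured Banach spaces. $\square$
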